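\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\rh}{r_{\mathrm{hi}}}
\newcommand{\rl}{r_{\mathrm{lo}}}
\newcommand{\Plo}{P_{\mathrm{lo}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Elementary Approach to the Two-Level Non-Preemptive\\
Markovian Priority Queue with a Common Service Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the formulas of Zuk and Kirszenblat for the stationary
joint queue-length distribution of the two-level non-preemptive M/M/$c$ priority
queue, with a common service rate, positive arrival rates and total traffic
intensity below one. Partial sums of the distribution along anti-diagonals obey a
gambler's-ruin recurrence whose boundary values are known. Separation of variables
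then gives the pole term and the real cut integral, with no generating function,
analytic continuation or contour integration. A finite geometric series converts
the integral into the exact sums of generalized Legendre polynomials. The same
argument gives the marginal distributions for any number of priority levels.

\medskip\noindent
\emph{MSC subject classification:} Primary: 90B22; secondary: 60K25.
\end{abstract}

\section{Introduction}
This paper gives an elementary derivation of the exact joint and marginal
queue-length distributions of the two-level non-preemptive Markovian priority
queue. Throughout, all clients share one exponential service rate, the total
traffic intensity is below one, and the queue is in its steady state.

The formulas are due to Zuk and Kirszenblat \cite{ZK}, whose main result has two
parts. First, for positive arrival rates, the joint probability mass function (PMF)
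is the sum of a geometric \emph{pole} term, present on only one side of a critical
point, and a real \emph{cut} integral over a finite interval. Second, the integral
equals a finite sum of functions $Q_m^\ell$ that generalize the Legendre
polynomials. Each part has a counterpart for the low-priority marginal. We prove
all of these formulas, including at the critical point. The applications in
\cite{ZK} to quadrature, asymptotics and waiting times are not revisited.

The proof in \cite{ZK} takes the probability generating function (PGF) of Cohen
\cite{Cohen} as given. It continues a square root to the cut plane, decides when
the pole lies on the chosen branch, expands a Cauchy contour to infinity, and
expresses the jump across the cut through Chebyshev polynomials. The resulting
integral is reduced to two further families of integrals. The other closest work
is \cite{ZKtwo}, which also starts from Cohen's PGF and obtains nested finite sums
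from a residue of high order. For related preemptive models, there are a direct
treatment by difference equations \cite{Brandwajn} and recursive schemes based on
first-passage arguments \cite{SF,SSAH}. Lattice-path counting gives an elementary
treatment of the waiting times \cite{vVGO}.

The simplification made here is a change of unknown. We study the probability that
a given total number of clients are waiting and that \emph{at least} a given number
of them have high priority. The service of low-priority clients, which is the one
irregular transition of the chain, does not appear in the balance equation for this
quantity. The boundary values are those of the total queue length, which is
geometric. What remains is a constant-coefficient recurrence that is solved by
powers and sines, and these produce the pole term and the cut integral,
respectively. Neither Cohen's PGF nor any step of its inversion is needed.

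The tools are classical. Passing to tail probabilities to make a boundary absorbing
is the idea behind Siegmund duality \cite{Siegmund}. Sine integrals are the
traditional solution of the ruin problem \cite[Section XIV.5]{Feller} and of the
transient M/M/1 queue (see \cite{AW}). Our unknown is the strict-priority analogue
of the density profile used by de Gier and Finn \cite{dGF} for a queue with a
finite overtaking rate, where its equations do not close. The contribution of this
paper is the observation that, under strict priority, this unknown reduces the
joint distribution to the ruin problem. We are not aware of an earlier use of this
reduction.

Section~\ref{Balance} derives the recurrence and Section~\ref{Joint} solves it.
Section~\ref{Marginal} reads off the marginals, and Section~\ref{Exact} obtains the
finite sums. The two appendices, on which the proof does not depend, recover
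Cohen's PGF and interpret the critical point.

\section{Balance Equations}
\label{Balance}
It costs nothing to allow $K\ge2$ priority levels, with level $1$ the highest.
There are $c$ servers of rate $\mu$, and time is scaled so that $c\mu=1$. Level $k$
has Poisson arrivals of rate $r_k$, where $r_1+\cdots+r_K<1$. The number of busy
servers and the numbers waiting at each level form a Markov chain. It has a unique
stationary distribution, because the total number in the system is a stable
M/M/$c$ queue.

Fix a level $\kappa\ge2$. Call levels $1,\ldots,\kappa-1$ \emph{high} and level
$\kappa$ \emph{low}, let $H$ and $L$ be the numbers of high and low clients
waiting, and put
\[
\rh\equiv r_1+\cdots+r_{\kappa-1},\qquad \rl\equiv r_\kappa,\qquad r\equiv\rh+\rl .
\]
The two-level problem is the case $K=\kappa=2$. We write $\Pr$ for stationary
probability conditioned on all servers being busy, and seek the wait-conditional
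PMFs
\[
P(\ell,m)\equiv\Pr(H=\ell,\ L=m),\qquad \Plo(m)\equiv\Pr(L=m).
\]
The unconditional joint PMF is
$P_{\mathrm{NW}}\delta_{\ell0}\delta_{m0}+(1-P_{\mathrm{NW}})P(\ell,m)$, where
$P_{\mathrm{NW}}$ is the no-wait probability of the M/M/$c$ queue.

In the steady state, the probability flux out of any set of states equals the flux
into it. We apply this only to sets in which some client is waiting. Every
transition into or out of such a set starts with all servers busy, so the balance
holds for $\Pr$, with service completions occurring at rate $1$.

For the set $\{H+L>n\}$, the balance reads $\Pr(H+L=n+1)=r\Pr(H+L=n)$. This gives
the familiar law
\begin{equation}
\Pr(H+L=n)=(1-r)r^n,\qquad n\ge0 .
\label{geom}
\end{equation}
If $\rh=0$ or $\rl=0$, then $H$ or $L$ vanishes and (\ref{geom}) is the whole
answer. From now on, both rates are positive.

Now define
\[
S(\ell,m)\equiv\{H+L=\ell+m,\ H\ge\ell\},\qquad F(\ell,m)\equiv\Pr(S(\ell,m)),
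\]
so that
\begin{equation}
P(\ell,m)=F(\ell,m)-F(\ell+1,m-1),\qquad \ell,m\ge0 .
\label{diff}
\end{equation}
Let $\ell\ge1$ and $m\ge0$. The chain leaves $S(\ell,m)$ at every high arrival, low
arrival and service completion. It enters by a high arrival from $S(\ell-1,m)$, by
a low arrival from $S(\ell,m-1)$, or by a completion from $S(\ell+1,m)$. A
completion that does not admit a high client to service ends with $H=0$, outside
the set. Arrivals at levels beyond $\kappa$ change neither $H$ nor $L$. Therefore
\begin{equation}
(1+r)F(\ell,m)=\rh F(\ell-1,m)+\rl F(\ell,m-1)+F(\ell+1,m).
\label{rec}
\end{equation}
By (\ref{geom}), and because $S(\ell,-1)$ is empty, the boundary values are
\begin{equation}
F(0,m)=(1-r)r^m\quad(m\ge0),\qquad F(\ell,-1)=0\quad(\ell\ge1).
\label{bdy}
\end{equation}

The system (\ref{rec})--(\ref{bdy}) has only one bounded solution. Indeed, suppose
that two bounded solutions agree at $m-1$, and let $s$ be the supremum over $\ell$
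of their absolute difference at $m$. Then $(1+r)s\le(1+\rh)s$, so $s=0$, and
induction on $m$ applies.

\section{Joint Distribution}
\label{Joint}
It remains to exhibit a bounded solution. As in \cite{ZK}, put
\[
\alpha\equiv\frac{1+r}{2\sqrt{\rh}},\qquad
\beta\equiv\frac12\left(\frac{r}{\sqrt{\rh}}+\frac{\sqrt{\rh}}{r}\right),\qquad
d(\gamma)\equiv\gamma-\sqrt{\gamma^2-1}.
\]
Then $\alpha-\beta=\rl/(2r\sqrt{\rh})$, so $\alpha>\beta\ge1$. Also,
$d(\beta)=\min(r/\sqrt{\rh},\sqrt{\rh}/r)$. The scaling
\begin{equation}
F(\ell,m)=(1-r)\,r^m\,\rh^{\ell/2}f(\ell,m)
\label{scale}
\end{equation}
turns (\ref{rec})--(\ref{bdy}) into
\begin{equation}
\alpha f(\ell,m)-\tfrac12\left[f(\ell-1,m)+f(\ell+1,m)\right]
=(\alpha-\beta)f(\ell,m-1),
\label{frec}
\end{equation}
with $f(0,m)=1$ and $f(\ell,-1)=0$, for $\ell\ge1$ and $m\ge0$. Averaging over the
neighbours $\ell\pm1$ multiplies $d(\beta)^\ell$ by $\beta$, and $\sin\ell\theta$
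by $\cos\theta$. Hence (\ref{frec}) is satisfied by
\[
d(\beta)^\ell\qquad\text{and by}\qquad w^{m+1}\sin\ell\theta,
\quad\text{where}\quad w\equiv\frac{\alpha-\beta}{\alpha-\cos\theta}\in(0,1].
\]
The first solution has the required value at $\ell=0$, where the sines vanish. So
we need only a superposition of sines that cancels it at $m=-1$.

Write $\av{g}\equiv\pi^{-1}\int_0^\pi g(\theta)\,d\theta$. For $\gamma>1$, summing
a geometric series gives
\[
1+2\sum_{k\ge1}d(\gamma)^k e^{ik\theta}
=\frac{\sqrt{\gamma^2-1}+i\sin\theta}{\gamma-\cos\theta}.
\]
The Fourier coefficients of its imaginary and real parts are
\begin{equation}
\av{\frac{\sin\theta\,\sin\ell\theta}{\gamma-\cos\theta}}=d(\gamma)^\ell
\quad(\ell\ge1),\qquad
\av{\frac{\sqrt{\gamma^2-1}\,\cos\ell\theta}{\gamma-\cos\theta}}=d(\gamma)^\ell
\quad(\ell\ge0).
\label{fourier}
\end{equation}
The first integrand is at most $\ell\sin^2\theta/(1-\cos\theta)\le2\ell$ in
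absolute value, so the first identity extends to $\gamma=1$ by dominated
convergence.

Accordingly, for $\ell\ge0$ and $m\ge-1$, set
\begin{equation}
J(\ell,m)\equiv\frac1\pi\int_0^\pi
\left(\frac{\alpha-\beta}{\alpha-\cos\theta}\right)^{m+1}
\frac{\sin\theta\,\sin\ell\theta}{\beta-\cos\theta}\,d\theta .
\label{J}
\end{equation}
The function $d(\beta)^\ell-J(\ell,m)$ satisfies (\ref{frec}) by linearity. It
equals $1$ at $\ell=0$, and by (\ref{fourier}) it vanishes at $m=-1$ for
$\ell\ge1$. Its absolute value is at most $1+2\ell$, so it gives a bounded $F$ in
(\ref{scale}). By uniqueness,
\begin{equation}
f(\ell,m)=d(\beta)^\ell-J(\ell,m).
\label{sol}
\end{equation}

On substituting into (\ref{diff}), the powers of $d(\beta)$ contribute
$(1-r)r^{m-1}\rh^{\ell/2}d(\beta)^\ell\,[r-\sqrt{\rh}\,d(\beta)]$. The bracket
vanishes if $\rh\ge r^2$, and otherwise $d(\beta)=\sqrt{\rh}/r$. With
$(x)_+\equiv\max(x,0)$, we have proved the first part of the result.

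\begin{theorem}
\label{ThmJoint}
In the stable, common-service-rate model of Section~\ref{Balance}, let $\rh,\rl>0$.
Then $P(\ell,m)=P_{\mathrm{pol}}(\ell,m)+P_{\mathrm{cut}}(\ell,m)$ for all
$\ell,m\ge0$, where
\begin{align*}
P_{\mathrm{pol}}(\ell,m)&=(1-r)\,r^m\left(1-\frac{\rh}{r^2}\right)_{\!+}
   \left(\frac{\rh}{r}\right)^{\ell},\\
P_{\mathrm{cut}}(\ell,m)&=(1-r)\,r^{m-1}\rh^{\ell/2}
   \left[\sqrt{\rh}\,J(\ell+1,m-1)-r\,J(\ell,m)\right].
\end{align*}
\end{theorem}

These are the pole and cut contributions of \cite[Sections 5 and 6.4.2]{ZK}. The
substitution $\theta\mapsto\pi-\theta$ shows that $J(\ell,m)$ is the integral
denoted there by $J_{\mathrm{scl}}(\ell-1,m)$.

\section{Marginal Distributions}
\label{Marginal}
The balance for $\{H>\ell\}$ gives $\Pr(H=\ell)=(1-\rh)\rh^\ell$, just as in
(\ref{geom}). The balance for $\{L>m\}$ gives $\rl\Plo(m)=P(0,m+1)$, a relation
also noted in \cite{SSAH,ZKtwo}. Since $J(0,m+1)=0$, Theorem~\ref{ThmJoint} yields
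\begin{equation}
\Plo(m)=(1-r)\,r^{m-1}\left[\frac{(r^2-\rh)_+}{\rl}
+\frac{J(1,m)}{2(\alpha-\beta)}\right],\qquad m\ge0 .
\label{marg}
\end{equation}
The variable $x\equiv1/(rw)=(1+r-2\sqrt{\rh}\cos\theta)/\rl$ ranges between
$x_\pm\equiv(1+r\pm2\sqrt{\rh})/\rl$. In terms of it, the second contribution to
(\ref{marg}) takes the form given in \cite[Section 3]{ZK},
\[
\frac{1-r}{2\pi r}\int_{x_-}^{x_+}
\frac{\sqrt{(x_+-x)(x-x_-)}}{x^{m+1}\,(x-1/r)}\,dx .
\]
Since $\kappa$ was arbitrary, we have the marginal of every level
$2,\ldots,K$. That of level $1$ is the geometric law of $H$ for $\kappa=2$.

\section{Exact Expressions}
\label{Exact}
Throughout this section,
\[
\sigma\equiv\sqrt{\alpha^2-1},\qquad \delta\equiv d(\alpha)=\alpha-\sigma,\qquad
\chi\equiv\alpha/\sigma,\qquad z\equiv(\alpha-\beta)/\sigma .
\]

\subsection{$Q$-Functions}
For $\ell,m\ge0$, define the polynomials
\begin{equation}
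Q_m^\ell(\chi)\equiv\sum_{k=0}^m\binom{m+\ell}{k+\ell}\binom{m+k}{k}
\left(\frac{\chi-1}{2}\right)^k .
\label{Q}
\end{equation}
This is the standard expansion of the Jacobi polynomial $P_m^{(\ell,-\ell)}$. In
particular, $Q_m^0$ is the Legendre polynomial $P_m$. We need the Laplace-type
integral
\begin{equation}
\av{\frac{\cos\ell\theta}{(\alpha-\cos\theta)^{m+1}}}
=\frac{\delta^\ell}{\sigma^{m+1}}\,Q_m^\ell(\chi),\qquad\alpha>1,
\label{laplace}
\end{equation}
which is equivalent to the definition of $Q_m^\ell$ adopted in \cite{ZK}.

For $m=0$, it is the second identity in (\ref{fourier}). To pass from $m$ to $m+1$,
differentiate in $\alpha$, using $\sigma'=\chi$, $\delta'=-\delta/\sigma$ and
$\chi'=-(\chi^2-1)/\sigma$. What has to be checked is then
\[
(m+1)Q_{m+1}^\ell=\left[\ell+(m+1)\chi\right]Q_m^\ell
+(\chi^2-1)\frac{dQ_m^\ell}{d\chi}.
\]
Compare coefficients of $((\chi-1)/2)^k$ for $0\le k\le m+1$, and cancel the factor
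$\frac{(m+\ell)!\,(m+k)!}{(k+\ell)!\,(m+1-k)!\,m!\,k!}$. This leaves
\[
(m+1+\ell)(m+1+k)=(m+1+\ell+2k)(m+1-k)+2k(k+\ell),
\]
which holds on expansion. Thus (\ref{laplace}) is proved.

\subsection{Joint and Marginal Distributions}
Let $\ell\ge1$ and $m\ge0$. Since $d(\beta)^\ell=J(\ell,-1)$, equation (\ref{sol})
says that
\begin{equation}
f(\ell,m)=\av{W\sin\theta\,\sin\ell\theta},\qquad
W\equiv\frac{1-w^{m+1}}{\beta-\cos\theta}
=\sum_{k=0}^m\frac{(\alpha-\beta)^k}{(\alpha-\cos\theta)^{k+1}}.
\label{W}
\end{equation}
The last equality is the finite geometric series, because
$1-w=(\beta-\cos\theta)/(\alpha-\cos\theta)$. By (\ref{laplace}), for $j\ge0$,
\begin{equation}
\av{W\cos j\theta}=\frac{\delta^j}{\sigma}\sum_{k=0}^m z^kQ_k^j(\chi),\qquad
\av{w^{m+1}\cos j\theta}=\delta^jz^{m+1}Q_m^j(\chi).
\label{moments}
\end{equation}

It only remains to trade the sines in (\ref{W}) for cosines. The identity
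$\sin\theta\sin\ell\theta=\cos(\ell-1)\theta-\beta\cos\ell\theta
+(\beta-\cos\theta)\cos\ell\theta$, together with $\av{\cos\ell\theta}=0$, gives
\[
f(\ell,m)=\av{W\cos(\ell-1)\theta}-\beta\av{W\cos\ell\theta}
-\av{w^{m+1}\cos\ell\theta}.
\]
For the marginal, which involves only $\ell=1$, we can make do with Legendre
polynomials. Use $\sin^2\theta=(\beta-\cos\theta)(\beta+\cos\theta)-(\beta^2-1)$
and $(\beta+\cos\theta)w=(\alpha+\beta)w-(\alpha-\beta)$ to get
\[
f(1,m)=\beta-(\alpha+\beta)\av{w^{m+1}}+(\alpha-\beta)\av{w^m}-(\beta^2-1)\av{W}.
\]
Now insert (\ref{moments}) into these two equations and use (\ref{sol}), noting
that $1/(\sigma\delta)=1+\chi$ and $\beta/\sigma=\chi-z$. This proves the second
part of the result, in the form given in \cite[Section 6.4]{ZK}.

\begin{theorem}
\label{ThmExact}
Under the assumptions of Theorem~\ref{ThmJoint}, for $\ell\ge1$ and $m\ge0$,
\[
J(\ell,m)=d(\beta)^\ell+\delta^\ell\Bigl\{z^{m+1}Q_m^\ell(\chi)
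-\sum_{k=0}^mz^k\bigl[(1+\chi)Q_k^{\ell-1}(\chi)-(\chi-z)Q_k^\ell(\chi)\bigr]\Bigr\},
\]
while $J(0,m)=0$ and $J(\ell,-1)=d(\beta)^\ell$. With
$D\equiv(\beta^2-1)/(\alpha^2-1)$ and $P_{-1}\equiv1$, the integral in the marginal
(\ref{marg}) is
\[
\frac{J(1,m)}{\alpha-\beta}=z^m\bigl[(2\chi-z)P_m(\chi)-P_{m-1}(\chi)\bigr]
-\frac{\sqrt D}{z}\Bigl[1-\sqrt D\sum_{k=0}^mz^kP_k(\chi)\Bigr].
\]
\end{theorem}

A shorter finite sum, which does not appear in \cite{ZK}, also follows from
(\ref{W}). The term $k=0$ there contributes $\delta^\ell$, by (\ref{fourier}). For
$k\ge1$, integration by parts gives
\[
\av{\frac{\sin\theta\,\sin\ell\theta}{(\alpha-\cos\theta)^{k+1}}}
=\frac{\ell}{k}\av{\frac{\cos\ell\theta}{(\alpha-\cos\theta)^{k}}}.
\]
Hence, under the same assumptions,
\begin{equation}
F(\ell,m)=(1-r)\,r^m\bigl(\sqrt{\rh}\,\delta\bigr)^\ell
\Bigl[1+\ell\sum_{k=1}^m\frac{z^k}{k}\,Q_{k-1}^\ell(\chi)\Bigr],\qquad\ell,m\ge0,
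\label{short}
\end{equation}
the case $\ell=0$ being (\ref{bdy}). All terms are non-negative, and the joint PMF
is the single difference (\ref{diff}).

\section{Conclusions}
For the stable non-preemptive M/M/$c$ priority queue with a common service rate,
the pole/cut representation of the two-level joint distribution is the
separated-variables solution of the recurrence (\ref{rec}). The exact finite sums
come from a geometric series under the integral sign, and the marginals from one
further balance equation. The common service rate is essential to the argument,
since it gives both the geometric boundary values and the closed recurrence.

\appendix
\section{Probability Generating Function}
For $0\le x<1$, let $\Phi_\ell\equiv\sum_{m\ge0}F(\ell,m)x^m$, which lies in
$[0,1]$. By (\ref{rec})--(\ref{bdy}),
\[
\Phi_{\ell+1}-(1+r-\rl x)\Phi_\ell+\rh\Phi_{\ell-1}=0\quad(\ell\ge1),\qquad
\Phi_0=\frac{1-r}{1-rx}.
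\]
The characteristic polynomial is positive at $0$ and negative at $1$, so its roots
satisfy $0<\zeta_-<1<\zeta_+$. Boundedness forces $\Phi_\ell=\Phi_0\zeta_-^\ell$.
The sum and product of the roots give
$(1-x\zeta_-)(\zeta_+-r)=(1-rx)(1-\zeta_-)$, and so, by (\ref{diff}),
\[
\sum_{m\ge0}P(\ell,m)x^m=\Phi_\ell-x\Phi_{\ell+1}
=\frac{1-r}{\zeta_+-r}\,(1-\zeta_-)\,\zeta_-^\ell .
\]
This is Cohen's PGF \cite{Cohen}. Cauchy's formula for its coefficients is the
contour integral from which \cite{ZK} begins.

\section{Gambler's Ruin}
Let $\nu\equiv\rh/r$ and $u(\ell,m)\equiv\Pr(H\ge\ell\mid H+L=\ell+m)$. Dividing
(\ref{rec}) by $(1-r)r^{\ell+m}$ gives
\[
(1+r)u(\ell,m)=\nu\,u(\ell-1,m)+(1-\nu)\,u(\ell,m-1)+r\,u(\ell+1,m),
\]
with $u(0,m)=1$ and $u(\ell,-1)=0$. Consider a gambler with capital $\ell$ who, in
independent rounds, loses one unit, draws, or wins one unit, with probabilities in
the ratio $\nu:(1-\nu):r$. The probability of ruin with at most $m$ draws satisfies
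the same equations. By the uniqueness shown in Section~\ref{Balance}, it equals
$u(\ell,m)$.

Since $u=(\sqrt{\rh}/r)^\ell f$, the first term of (\ref{sol}) contributes
$\min(1,\nu/r)^\ell$ to $u$. This is the classical probability of eventual ruin.
The critical point $\rh=r^2$ is therefore the fair game $\nu=r$, and the pole term
is present exactly when the gambler has a positive chance of never being ruined.

\end{document}
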